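# Thompson Sampling Is Asymptotically Efficient in Online Price Competition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In each round, $N$ sellers post prices and privately observe demands that follow generalized linear models in the full price vector. We determine the leading constant in the cost of learning in large markets of this kind, and show that Thompson sampling attains it without tuning. Let $\sigma_i$ be the standard deviation of seller $i$'s one-round revenue at the Nash equilibrium. (i) If every seller best-responds under a draw from its own posterior, prices converge to equilibrium at rate $\widetilde O(t^{-1/4})$. (ii) In large markets with no dominant rival, the resulting regret, averaged over arbitrarily small parameter neighborhoods, is asymptotically $\sqrt2\,\sigma_i\sqrt T$ per seller. No convergent horizon-free policy does better on average, even one that pools all sellers' data. (iii) For a known horizon we find the optimal constant of every market as a nuclear norm. In the same large markets it gives $\sigma_i\sqrt T$ per seller, so front-loaded exploration is worth exactly a factor $\sqrt2$. We also show that the optimistic policy proposed for this model can have linear regret.

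## 1 Introduction

A seller who does not know its demand must learn from its own prices. Under competition it must also separate the effect of those prices from the effect of its rivals' prices, which move at the same time. Existing policies achieve this through designed experiments [5, 15, 18]. Bracale, Banerjee, Shi and Sun [4] asked whether a standard sequential learning rule, run separately by each seller, can replace a coordinated exploration phase. They proposed an upper-confidence-bound (UCB) policy for this purpose. Two questions remain.

1. *Which rule works?* We show that the UCB policy can synchronize the sellers and never learn. Thompson sampling is left open in [4].
2. *What is lost by giving up the exploration phase?* Bounds of order $\widetilde O(\sqrt T)$ cannot answer this, because policies of both kinds attain that order.

We answer both by developing an efficiency theory for this $\sqrt T$ problem, analogous to the Lai–Robbins theory for logarithmic regret.

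### 1.1 Related Literature and Main Idea

**Demand learning.** For a monopolist with parametric demand the optimal order is $\sqrt T$ [7, 13]. The lower bound of Keskin and Zeevi [13] uses the van Trees inequality [10], as ours does. Under competition, Li, Shi and Mehrotra [15] obtain order $\sqrt T$ for linear demand, and [5] obtains $T^{5/7}$ for unknown links. Wu and Zeevi [18] study least-squares sellers who add noise to their prices. Correlated experiments can lead away from equilibrium [16], and UCB sellers who ignore their rivals can synchronize [11]. Balancing the cost of experiments against later estimation error is familiar in adaptive control, where it also favors exploring first [8]. We know of no earlier upper and lower bounds with matching constants for these pricing problems.

**Thompson sampling.** With finitely many arms, Thompson sampling attains the Lai–Robbins constant [12, 14]. In linear bandits the known guarantees concern the order of the regret. They are Bayesian [17], inflate the posterior [3], or use curvature of the action set [2]. We borrow from [17] the exchangeability of the truth and a posterior draw.

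**Main idea: an equal split between exploration and error.** Measure a seller's regret in units of $\sigma_i$. Suppose it has spent $x\sqrt t$ on experiments by each time $t$. Its estimation error then costs about $1/(4x\sqrt t)$ per round, for a total regret of
$$\Big(x+\frac1{2x}\Big)\sqrt T\ \ge\ \sqrt{2T}.$$
Equality requires the two costs to be equal. Thompson sampling makes them equal automatically, because the draw and the truth scatter in the same way around the posterior mean.

This calculation omits a term of the same order. Prices also move when estimates are revised, and these movements supply free information. We show that they lie essentially in a subspace of bounded dimension, so only a few sellers can benefit. That subspace depends on the data, which calls for a van Trees inequality in data-dependent directions.

### 1.2 Contributions

**(1) Equilibrium without coordination.** Exact Thompson sampling, with different priors for different sellers, has $\widetilde O(\sqrt T)$ regret and converges in the last iterate. Its leading regret constant has a bound free of $N$ (Theorem 4.1).

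**(2) Exact efficiency.** Under any convergent horizon-free policy, only boundedly many sellers can beat the constant $\sqrt2$ by a fixed margin (Theorem 4.3). Thompson sampling attains this constant in large markets (Corollary 4.5).

**(3) The value of front-loaded exploration.** We compute the optimal known-horizon constant of every market (Theorem 4.4). A coordinated explore-then-commit policy approaches it.

**(4) Failure of optimism.** We give a counterexample to the regret theorem of [4] (Proposition 4.7).

**Notation.** We write $[N]=\{1,\dots,N\}$, $e_i$ for coordinate vectors, and $\|x\|_V^2=x^\top Vx$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_*$ is the sum of singular values. Constants $c,C>0$ may depend on the market, including $N$, and on the priors. The notation $\widetilde O$ also hides powers of $\log T$.

**Organization of the paper.** Section 2 gives the model, Section 3 the policy, and Section 4 the results. Section 5 discusses limitations. Complete proofs are in the appendices.

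## 2 Problem Setting

We use the model of [4]. In round $t$ the sellers simultaneously post $p_i^{(t)}\in\mathcal P_i$, where $\mathcal P_i\subset(0,\infty)$ is a compact interval. The vector $p^{(t)}\in\mathcal P=\prod_i\mathcal P_i$ becomes public. Seller $i$ privately observes a demand $y_i^{(t)}$ with density
$$\exp\{y\langle\theta_i,p^{(t)}\rangle-b_i(\langle\theta_i,p^{(t)}\rangle)\}$$
with respect to a known reference measure. Given the past and $p^{(t)}$, the demands are independent. The link $\mu_i=b_i'$ is known to seller $i$, and $\theta_i\in\Theta_i\subset\mathbb R^N$ is unknown. Examples are Gaussian linear demand and binary logit demand.

Seller $i$'s expected revenue is $\operatorname{rev}_i(p;\theta_i)=p_i\mu_i(\langle\theta_i,p\rangle)$.

**Assumption 2.1.** Each $\mu_i$ is smooth, with $0<\mu_i'\le L_\mu$ on $\mathbb R$. Each $\Theta_i$ is compact and convex with nonempty interior, and $\theta_{ii}<0$ on $\Theta_i$. We have $\partial_{p_i}^2\operatorname{rev}_i<0$ on $\mathcal P\times\Theta_i$, and the maximizer over $p_i$ is always interior to $\mathcal P_i$.

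### 2.1 Regret and Nash equilibrium

Let $\Gamma_i(p;\theta_i)$ be this maximizer. It depends on $p$ only through the rivals' prices $p_{-i}$, and it is smooth by the implicit function theorem. Put $\Gamma=(\Gamma_i)_{i\in[N]}$ and
$$\operatorname{Reg}_i(T;\theta)=\mathbb E_\theta\sum_{t=1}^T\Big[\max_{q\in\mathcal P_i}\operatorname{rev}_i\big((q,p_{-i}^{(t)});\theta_i\big)-\operatorname{rev}_i(p^{(t)};\theta_i)\Big].$$

**Assumption 2.2.** The market $\theta_0$ is interior to $\prod_i\Theta_i$, and $\Gamma(\cdot\,;\theta_0)$ is $L$-Lipschitz with $L<1$.

Fix a closed ball $\mathcal K$ around $\theta_0$, inside the interior of $\prod_i\Theta_i$, on which $\Gamma(\cdot\,;\theta)$ is uniformly a contraction. Each $\theta\in\mathcal K$ has a unique Nash equilibrium $p^\star(\theta)$, which is smooth in $\theta$. At equilibrium, define
$$\nu_i=\mu_i'(\langle\theta_i,p^\star\rangle),\qquad \sigma_i=p_i^\star\sqrt{\nu_i},\qquad \kappa_i=-\tfrac12\partial^2_{p_i}\operatorname{rev}_i,\qquad \omega_i=\sigma_i/\kappa_i .$$
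Thus $\nu_i$ is the variance of demand and $\sigma_i$ is the standard deviation of revenue.

Let $A$ be the Jacobian of $\Gamma$ in $p$ at equilibrium. It has zero diagonal. Let $\alpha_i$ be the Euclidean norm of its $i$th row, and let $\chi=\max_i\omega_i/\min_i\omega_i$ measure how much the sellers differ. These quantities are evaluated at $\theta_0$ unless we say otherwise.

**The regret constant.** A policy that always posts $p^\star(\theta_0)$ has no regret at $\theta_0$, so efficiency must be judged on neighborhoods. Let
$$\varphi_r(\theta)\propto(r^2-\|\theta-\theta_0\|^2)_+^4$$
be a probability density, and define
$$\mathcal R_i=\limsup_{r\to0}\ \limsup_{T\to\infty}\ \frac{1}{\sigma_i\sqrt T}\int\operatorname{Reg}_i(T;\theta)\,\varphi_r(\theta)\,d\theta .$$

**Comparison policies.** A *policy* may choose the whole price vector, at random, from all past prices and all sellers' demands. It may also use the center $\theta_0$. It is *horizon-free* if it does not depend on $T$. It is *convergent* if, for every $\varepsilon>0$ and uniformly for $\theta$ near $\theta_0$,
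$$\sum_{t\le T}\mathbb P_\theta\big(\|p^{(t)}-p^\star(\theta)\|>\varepsilon\big)=o(\sqrt T).$$
It is *regular* if every $\mathcal R_i$ is finite and either it is convergent or all links are affine. For linear demand, therefore, no convergence requirement is imposed.

## 3 Algorithm

Seller $i$ chooses any positive Lipschitz prior density $\pi_{i,0}$ on $\Theta_i$. Its posterior after round $t$ is
$$\pi_{i,t}(\vartheta)\ \propto\ \pi_{i,0}(\vartheta)\exp\sum_{s=1}^t\Big[y_i^{(s)}\langle\vartheta,p^{(s)}\rangle-b_i(\langle\vartheta,p^{(s)}\rangle)\Big].$$

> **Algorithm 1 (Thompson sampling, seller $i$).** The initial vector $p^{(0)}$ is arbitrary. For $t=1,2,\dots$:
>
> 1. Privately draw $\widetilde\theta_i^{(t)}\sim\pi_{i,t-1}$.
> 2. Post $p_i^{(t)}=\Gamma_i(p^{(t-1)};\widetilde\theta_i^{(t)})$.
> 3. Observe $y_i^{(t)}$ and $p^{(t)}$, and update the posterior.

The policy uses no horizon, exploration schedule or variance inflation.

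## 4 Regret Analysis

Assumptions 2.1 and 2.2 hold throughout.

**Theorem 4.1 (Regret of Thompson sampling).** *Suppose every seller runs Algorithm 1.*

*(i) The policy is convergent. For every $\theta\in\mathcal K$, prices tend to $p^\star(\theta)$ almost surely, and for $T\ge3$,*
$$\mathbb E_\theta\|p^{(T)}-p^\star(\theta)\|^2\le \frac{C\log^{5/2}T}{\sqrt T},\qquad \operatorname{Reg}_i(T;\theta)\le C\sqrt T\log^{5/2}T .$$

*(ii) For every seller and every choice of priors,*
$$\mathcal R_i\le\sqrt2\,\Big(1+\frac{\sqrt{2\chi}\,\alpha_i}{1-L}\Big)^2 .$$

Since $\alpha_i\le L$, part (ii) bounds $\mathcal R_i$ in terms of $\chi$ and $L$ alone.

**Proof sketch.** Let $V_t=I+\sum_{s=1}^tp^{(s)}p^{(s)\top}$. Private randomization creates variation in a seller's price that its rivals cannot copy. This gives the following substitute for the elliptical potential lemma.

**Proposition 4.2.** *Let $\theta\in\mathcal K$ and $T\ge3$. If seller $i$ runs Algorithm 1, then whatever policies its rivals use, with probability at least $1-CT^{-2}$,*
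$$(V_t^{-1})_{ii}\le C\,t^{-1/2}\log^{3/2}T\qquad\text{for all }1\le t\le T.$$

Contraction then gives (i). For (ii), let $U_t$ be the accumulated conditional variance of seller $i$'s price. To leading order, $(V_t^{-1})_{ii}\le1/U_t$ and $U_{t+1}-U_t\le\omega_i^2(V_t^{-1})_{ii}/4$. Hence $U_T\le\omega_i\sqrt{T/2}$. Estimation error costs as much as exploration, giving $2\kappa_iU_T\le\sqrt2\,\sigma_i\sqrt T$. The remaining factor pays for responding to last round's prices. Details are in Appendices A and B.

For the lower bounds, set
$$D=\operatorname{diag}(\omega_i^{-1/2}),\qquad B=D(I-A),\qquad G=BD^{-1}.$$
The matrix $G$ has unit diagonal and $\|G\|\le2\sqrt\chi$. For $S\subseteq[N]$, its principal submatrix $G_S$ satisfies $\|G_S\|_*\ge\operatorname{tr}G_S=|S|$.

**Theorem 4.3 (Horizon-free lower bound).** *For every regular horizon-free policy and every set $S$ of $n\ge3$ sellers,*
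$$\sum_{i\in S}\mathcal R_i\ \ge\ \sqrt2\,\|G_S\|_*\Big(1-5\sqrt{\frac{\chi\log n}{n}}\Big).$$

In particular, the number of sellers with $\mathcal R_i\le\sqrt2-\varepsilon$ is bounded by a function of $\varepsilon$ and $\chi$, however large the market is.

**Theorem 4.4 (Known horizon).** *Let $P_0$ be the orthogonal projector onto $(Bp^\star)^\perp$. Over all regular policies,*
$$\inf\ \sum_{i=1}^N\mathcal R_i=\|P_0G\|_* .$$

Call a sequence of markets *diffuse* if $N\to\infty$, $\max_i\alpha_i\to0$, $\chi$ is bounded, and $L$ stays away from one. Competition need not be weak in such markets. For mean demand
$$a-p_i+\frac{\gamma}{N-1}\sum_{j\ne i}p_j,\qquad 0<\gamma<2,$$
we have $\chi=1$, $L=\gamma/2$ and $\alpha_i=\gamma/(2\sqrt{N-1})$.

**Corollary 4.5 (Efficiency).** *Along any diffuse sequence, $N^{-1}\sum_i\mathcal R_i$ has the following limits.*

| Policy | Limit |
|---|---|
| Thompson sampling, any priors | $\sqrt2$ |
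| Infimum over regular horizon-free policies | $\sqrt2$ |
| Infimum over all regular policies | $1$ |

*Under Thompson sampling, $\max_i\mathcal R_i\to\sqrt2$ as well.*

*Proof.* Thompson sampling is regular and horizon-free. Theorems 4.1 and 4.3 therefore give the first two rows and the final claim. The third row follows from Theorem 4.4 and
$$N-2\sqrt\chi\le\|P_0G\|_*\le\sqrt N\,\|G\|_F\le N\big(1+\chi\max_i\alpha_i^2\big)^{1/2}.\qquad\square$$

**Remark 4.6 (Explore-then-commit).** With two arms and logarithmic regret, explore-then-commit is asymptotically worse than sequential sampling [9]. This comparison is one motivation for [4]. In price competition the ordering is reversed: the optimum in Theorem 4.4 is approached by policies that commit to an estimate after $o(T)$ rounds.

**Optimism under simultaneous moves.** The UCB bonus sends each seller toward a price profile at which only that seller has moved. If all sellers move together, that profile is never observed.

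**Proposition 4.7.** *There is an open set of linear duopolies, satisfying both our assumptions and those of [4], with the following property. For one admissible penalty and initial price vector, and all large $T$, their policy PML-GLUCB gives each seller regret at least $cT$ on every demand realization.*

This contradicts Theorem 4.1 of [4] as stated. The proof of their elliptical potential variant uses $\|p_je_j\|_{V^{-1}}\le\|p\|_{V^{-1}}$, which fails when past price vectors are collinear.

## 5 Limitations and future directions

Relative to [4], we add positive price floors, an interior parameter, interior best responses, and conditional independence of demands. The sharp constants are local averages, and $T$ tends to infinity before $N$ does. The lower-order terms depend on $N$. For nonlinear links, our lower bounds do not cover policies that spend order $\sqrt T$ rounds far from equilibrium.

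The exact horizon-free constant of a small market remains open. There the free information from revised estimates is not negligible, and we do not claim that Thompson sampling is optimal. It would also be useful to prove Theorem 4.1(ii) pointwise in $\theta$.

## References

1. Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
2. M. Abeille, D. Janz, C. Pike-Burke. When and why randomised exploration works (in linear bandits). *ALT*, 2025.
3. S. Agrawal, N. Goyal. Thompson sampling for contextual bandits with linear payoffs. *ICML*, 2013.
4. D. Bracale, M. Banerjee, C. Shi, Y. Sun. Online price competition under generalized linear demands. arXiv, 2025.
5. D. Bracale, M. Banerjee, Y. Sun, C. Shi. Revenue maximization under sequential price competition via the estimation of $s$-concave demand functions. arXiv:2503.16737.
6. H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.
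7. J. Broder, P. Rusmevichientong. Dynamic pricing under a general parametric choice model. *Oper. Res.*, 2012.
8. K. Colin, H. Hjalmarsson, X. Bombois. Optimal exploration strategies for finite horizon regret minimization in some adaptive control problems. Preprint, 2022.
9. A. Garivier, E. Kaufmann, T. Lattimore. On explore-then-commit strategies. *NeurIPS*, 2016.
10. R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
11. K. Hansen, K. Misra, M. Pai. Algorithmic collusion: supra-competitive prices via independent algorithms. *Marketing Sci.*, 2021.
12. E. Kaufmann, N. Korda, R. Munos. Thompson sampling: an asymptotically optimal finite-time analysis. *ALT*, 2012.
13. N. B. Keskin, A. Zeevi. Dynamic pricing with an unknown demand model: asymptotically optimal semi-myopic policies. *Oper. Res.*, 2014.
14. T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 1985.
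15. S. Li, C. Shi, S. Mehrotra. LEGO: optimal online learning under sequential price competition. Preprint, 2024.
16. B. Light, W. Wang. Conjectural variations in competitive dynamic pricing. arXiv:2602.12888.
17. D. Russo, B. Van Roy. Learning to optimize via posterior sampling. *Math. Oper. Res.*, 2014.
18. Y. Wu, A. Zeevi. Oblivious learning and collusive pricing. arXiv:2606.05363.

# Appendix

Let $\mathcal F_t$ be the history of all prices, demands and random draws through round $t$, and put $\ell=\log T$. We write $\overline{\mathbb E}$ for expectation when $\theta\sim\varphi_r$, with $r$ small enough that the support lies in $\mathcal K$. In Appendices A and B, equilibrium quantities are evaluated at the true $\theta\in\mathcal K$, and all bounds are uniform over $\mathcal K$.

## A Proof of Proposition 4.2

Write
$$s_{i,t}=(V_t^{-1})_{ii},\qquad v_{i,t}=\operatorname{Var}(p_i^{(t)}\mid\mathcal F_{t-1}),\qquad U_{i,t}=\sum_{k=1}^t v_{i,k}.$$

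**Step 1: Sensitivity of the best response.** Fix $q\in\mathcal P$ and $\vartheta\in\Theta_i$. Let $p=\Gamma_i(q;\vartheta)$, $x=(p,q_{-i})$ and $\beta=-\vartheta_i$. Evaluate the link and its derivatives at $\langle\vartheta,x\rangle$. The first-order condition is $\mu_i-\beta p\mu_i'=0$, and $2\kappa:=\beta(2\mu_i'-\beta p\mu_i'')>0$. Implicit differentiation gives
$$\nabla_\vartheta\Gamma_i=a\,e_i+a'x,\qquad a=\frac{p\mu_i'}{2\kappa},\qquad a'=\frac{\mu_i'-\beta p\mu_i''}{2\kappa}>-\frac ap. \tag{1}$$
At equilibrium, $a$ equals $a_i:=\omega_i\sqrt{\nu_i}/2$.

We can rewrite (1) as $\nabla_\vartheta\Gamma_i=\bar a\,e_i+a'q$, where $\bar a=a+a'(p-q_i)$. If $p\ge q_i$, then $\bar a\ge aq_i/p>0$. By compactness there is $\varepsilon_0>0$ such that
$$\bar a\ge\varepsilon_0\quad\text{whenever}\quad\Gamma_i(q;\vartheta)\ge q_i-2\varepsilon_0. \tag{2}$$

**Step 2: Posterior concentration.** The noise $\eta^{(t)}=y_i^{(t)}-\mu_i(\langle\theta_i,p^{(t)}\rangle)$ is conditionally sub-Gaussian with variance proxy $L_\mu$, because $b_i''\le L_\mu$. Put $Z_t=\sum_{k\le t}\eta^{(k)}p^{(k)}$. Theorem 1 of [1] states that, with probability at least $1-\delta$,
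$$\|Z_t\|_{V_t^{-1}}^2\le L_\mu\log(\det V_t/\delta^2)\qquad\text{for all }t.$$
Take $\delta=T^{-2}$, so that the right side is at most $C\ell$ for $t\le T$.

Let $\Lambda_t(\vartheta)$ be the log-likelihood ratio of $\vartheta$ to $\theta_i$. Its gradient at $\theta_i$ is $Z_t$. On $\Theta_i$ its negative Hessian lies between $c(V_t-I)$ and $CV_t$. Therefore
$$\Lambda_t(\vartheta)\le C\ell-c\|\vartheta-\theta_i\|_{V_t}^2,\qquad \|\nabla\Lambda_t(\vartheta)\|_{V_t^{-1}}\le C\big(\sqrt\ell+\|\vartheta-\theta_i\|_{V_t}\big). \tag{3}$$
On a ball of radius $c/T$ around $\theta_i$ we have $\Lambda_t\ge-C$, so $\int e^{\Lambda_t}\pi_{i,0}\ge cT^{-N}$. For a large constant $C_1$, the convex set
$$\mathcal E_{i,t}=\{\vartheta\in\Theta_i:\|\vartheta-\theta_i\|^2_{V_t}\le C_1\ell\}$$
thus has posterior mass at least $1-T^{-4}$. Outside an event of probability $CT^{-2}$, these bounds hold and $\widetilde\theta_i^{(t+1)}\in\mathcal E_{i,t}$ for all $t\le T$.

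**Step 3: Private variance enters the design.** If $0\le X\le b$ and $0<\varepsilon\le1$, then
$$\mathbb E e^{-\varepsilon X/b}\le e^{-\varepsilon(1-\varepsilon)\mathbb EX/b}.$$
Apply this conditionally to $X=\langle u,p^{(k)}\rangle^2$, for $u$ in a $1/T$-net of the unit sphere. Markov's inequality and a union bound show that, with probability at least $1-T^{-2}$,
$$V_t\succeq(1-\varepsilon)\sum_{k\le t}\mathbb E[p^{(k)}p^{(k)\top}\mid\mathcal F_{k-1}]-\frac{C\ell}{\varepsilon}I \tag{4}$$
for all $t\le T$ and $\varepsilon\in\{1/2,t^{-1/4}\}$. Passing from the net to the sphere costs only $O(1)$, since the matrices have norm $O(T)$.

Given $\mathcal F_{k-1}$, the price $p_i^{(k)}$ is independent of $p_{-i}^{(k)}$. The sum in (4) therefore dominates $U_{i,t}e_ie_i^\top$. Test (4) on $u=V_t^{-1}e_i$ and use $\|u\|^2\le s_{i,t}\|V_t^{-1}\|$. This gives
$$(1-\varepsilon)\,U_{i,t}\,s_{i,t}\le1+C\ell\|V_t^{-1}\|/\varepsilon. \tag{5}$$
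In particular, $U_{i,t}s_{i,t}\le C\ell$.

**Step 4: Uncertainty creates variance.** For $t\ge1$ define
$$H_t=\{\vartheta\in\mathcal E_{i,t}:\Gamma_i(p^{(t)};\vartheta)\ge p_i^{(t)}-\varepsilon_0\}.$$
We claim that
$$v_{i,t+1}\ge\frac c{\ell^2}\Big(s_{i,t}\,\pi_{i,t}(H_t)-C\|p^{(t)}\|^2_{V_t^{-1}}\Big). \tag{6}$$

Let $u=V_t^{-1}e_i/\sqrt{s_{i,t}}$, so that $\|u\|\le\|u\|_{V_t}=1$. Choose $r_0>0$, uniformly over $\mathcal K$, such that the ball of radius $r_0$ around $\theta_i$ lies in $\Theta_i$. With $h=c_1/\ell$ for a small constant $c_1$, define
$$\Phi_\pm(\vartheta)=(1-h)\vartheta+h(\theta_i\pm r_0u)\in\Theta_i .$$
For $\vartheta\in H_t$, these maps move $\vartheta$ by at most $Ch\sqrt\ell$ in the $V_t$-norm. By (3), they change the posterior density by a bounded factor. Their Jacobians are $(1-h)^N\ge c$. Hence every $F\ge0$ satisfies
$$\int_{H_t}F\circ\Phi_\pm\,d\pi_{i,t}\le C\int F\,d\pi_{i,t}.$$
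Take $F$ to be the squared deviation of $\Gamma_i(p^{(t)};\cdot)$ from its posterior mean. We obtain
$$\int_{H_t}\big[\Gamma_i(p^{(t)};\Phi_+\vartheta)-\Gamma_i(p^{(t)};\Phi_-\vartheta)\big]^2d\pi_{i,t}\le Cv_{i,t+1}.$$

The segment from $\Phi_-\vartheta$ to $\Phi_+\vartheta$ is within Euclidean distance $Ch$ of $\vartheta$, so (2) applies along it. The bracket is therefore at least
$$2hr_0\big(\varepsilon_0\sqrt{s_{i,t}}-C\|p^{(t)}\|_{V_t^{-1}}\big).$$
The inequality $(x-y)_+^2\ge x^2/2-y^2$, valid for $x,y\ge0$, proves (6).

**Step 5: Summation.** A bounded price can fall by more than $\varepsilon_0$ in only boundedly many consecutive rounds. Thus $\widetilde\theta_i^{(t+1)}\in H_t$ at least once in every $C$ rounds.

This event has conditional probability $\pi_{i,t}(H_t)$. An indicator $X$ satisfies $\mathbb Ee^X\le e^{2\mathbb EX}$. The maximal inequality for the resulting supermartingale gives, with probability at least $1-T^{-2}$,
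$$\sum_{1\le t<n}\mathbf 1\{\widetilde\theta_i^{(t+1)}\in H_t\}\le2\sum_{1\le t<n}\pi_{i,t}(H_t)+2\ell\qquad\text{for all }n.$$
Hence $\sum_{1\le t<n}\pi_{i,t}(H_t)\ge cn-C\ell$ for $n\le T$.

Also $\sum_{t=1}^T\|p^{(t)}\|_{V_t^{-1}}^2\le\log\det V_T\le C\ell$, and $s_{i,t}\le1$ is nonincreasing in $t$. Summing (6) yields
$$U_{i,n}\ge c\ell^{-2}(ns_{i,n}-C\ell).$$
Together with $U_{i,n}s_{i,n}\le C\ell$, this gives $ns_{i,n}^2\le C\ell^3$. $\square$

## B Proof of Theorem 4.1

We work on the intersection over sellers of the events in Appendix A. Its complement has probability at most $CT^{-2}$ and contributes $O(1/T)$ to every cumulative expectation below.

**Step 1: Convergence.** Proposition 4.2 gives $\|V_t^{-1}\|\le\operatorname{tr}V_t^{-1}\le C\ell^{3/2}t^{-1/2}$. Hence $\|\widetilde\theta^{(t+1)}-\theta\|^2\le C\ell^{5/2}t^{-1/2}$. For some $L'<1$,
$$\|p^{(t+1)}-p^\star\|\le L'\|p^{(t)}-p^\star\|+C\|\widetilde\theta^{(t+1)}-\theta\|.$$
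It follows that $\|p^{(t)}-p^\star\|^2\le C\ell^{5/2}t^{-1/2}$ for all $t\le T$.

This proves that the policy is convergent and gives the mean-square bound. Almost sure convergence follows by taking $t=T$ and applying Borel–Cantelli. Best responses are interior, so one-round regret is at most $C\|p^{(t)}-p^\star\|^2$. Part (i) follows.

**Step 2: The exact amount of exploration.** The average $\bar p$ of $p^{(1)},\dots,p^{(t)}$ satisfies $t\bar p\bar p^\top\preceq V_t$ and $\|\bar p-p^\star\|=\widetilde O(t^{-1/4})$. Thus $\|p^\star\|_{V_t^{-1}}=\widetilde O(t^{-1/2})$. By (1) and Taylor's theorem, every $\vartheta\in\mathcal E_{i,t}$ satisfies
$$\Gamma_i(p^{(t)};\vartheta)-\Gamma_i(p^{(t)};\theta_i)=a_i(\vartheta_i-\theta_{ii})+\widetilde O(t^{-1/2}). \tag{7}$$
For such $\vartheta$ and $k\le t$,
$$|\mu_i'(\langle\vartheta,p^{(k)}\rangle)-\nu_i|=\widetilde O(k^{-1/4}),\qquad \|p^{(k)}\|^2_{V_t^{-1}}=\widetilde O\big((kt)^{-1/2}\big).$$
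Summing the products over $k$ shows that, on $\mathcal E_{i,t}$,
$$-\nabla^2\Lambda_t\succeq\big(1-\widetilde O(t^{-1/4})\big)\nu_iV_t.$$
On the same set the prior is constant up to a factor $1+\widetilde O(t^{-1/4})$.

The Brascamp–Lieb inequality [6] states that a density proportional to $e^{-W}$ on a convex set, with $\nabla^2W\succeq Q\succ0$, has covariance at most $Q^{-1}$. Apply it on $\mathcal E_{i,t}$ and use (7):
$$v_{i,t+1}\le\frac{a_i^2}{\nu_i}s_{i,t}+\widetilde O(t^{-3/4})=\frac{\omega_i^2}4s_{i,t}+\widetilde O(t^{-3/4}).$$
If $t$ is so small that the relative errors exceed $1/2$, then $t=\widetilde O(1)$ and this bound is trivial.

In particular, $U_{i,t}=\widetilde O(\sqrt t)$. Inequality (5) with $\varepsilon=t^{-1/4}$ gives $U_{i,t}s_{i,t}\le1+\widetilde O(t^{-1/4})$. Therefore
$$U_{i,t+1}^2-U_{i,t}^2=2U_{i,t}v_{i,t+1}+v_{i,t+1}^2\le\omega_i^2/2+\widetilde O(t^{-1/4}).$$
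Summing over $t$ gives
$$\mathbb E_\theta U_{i,T}\le\omega_i\sqrt{T/2}+\widetilde O(T^{1/4}). \tag{8}$$

**Step 3: Error equals exploration.** In the rest of this appendix, $\widetilde O$ may depend on $r$. Put $z^{(t)}=p^{(t)}-\Gamma(p^{(t-1)};\theta)$.

Let $\mathbb E^\pi$ denote expectation when $\theta\sim\pi=\prod_i\pi_{i,0}$. The ratio $f=\varphi_r/\pi$ is bounded, Lipschitz and supported in $\mathcal K$. The likelihood factorizes across sellers. Hence, under $\mathbb E^\pi$ and given $\mathcal F_t$, the vectors $\theta$ and $\widetilde\theta=\widetilde\theta^{(t+1)}$ are independent with common law $\prod_i\pi_{i,t}$.

Define
$$F(\theta)=\big(\Gamma_i(p^{(t)};\theta_i)-\mathbb E[p_i^{(t+1)}\mid\mathcal F_t]\big)^2.$$
Then $\overline{\mathbb E}(z_i^{(t+1)})^2=\overline{\mathbb E}v_{i,t+1}+\overline{\mathbb E}F(\theta)$. Exchangeability gives
$$\overline{\mathbb E}F(\theta)-\overline{\mathbb E}v_{i,t+1}=\tfrac12\,\mathbb E^\pi\big[(f(\theta)-f(\widetilde\theta))(F(\theta)-F(\widetilde\theta))\big].$$
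The integrand is symmetric and vanishes unless one of the two parameters lies in $\mathcal K$. At the cost of a factor two, we may therefore bound its absolute value on $\{\theta\in\mathcal K\}$. There Step 1 bounds its expectation by $\widetilde O(t^{-3/4})$. Hence
$$\sum_{t\le T}\overline{\mathbb E}(z_i^{(t)})^2=2\,\overline{\mathbb E}U_{i,T}+\widetilde O(T^{1/4}). \tag{9}$$

**Step 4: The cost of simultaneous moves.** Let $d^{(t)}=p^{(t)}-p^{(t-1)}$. We have
$$p^{(t)}-\Gamma(p^{(t)};\theta)=z^{(t)}-Ad^{(t)}+\widetilde O(t^{-1/2}).$$
So seller $i$'s regret in round $t$ equals
$$\kappa_i\big(z_i^{(t)}-(Ad^{(t)})_i\big)^2+\widetilde O(t^{-3/4}). \tag{10}$$

Let $\zeta^{(t)}=p^{(t)}-\mathbb E[p^{(t)}\mid\mathcal F_{t-1}]$, and let $\bar\theta^{(t)}$ collect the posterior means. By (7),
$$p_i^{(t+1)}-p_i^\star=\big(A(p^{(t)}-p^\star)\big)_i+\zeta_i^{(t+1)}+a_i(\bar\theta_{ii}^{(t)}-\theta_{ii})+\widetilde O(t^{-1/2}).$$
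Under $\mathbb E^\pi$, the sequence $\bar\theta^{(t)}$ is a bounded martingale, so its squared increments have bounded expected sum. The same holds under $\overline{\mathbb E}$, because $f$ is bounded. Taking differences, with $d^{(0)}=\zeta^{(0)}=0$, gives
$$d^{(t)}=Ad^{(t-1)}+\zeta^{(t)}-\zeta^{(t-1)}+\epsilon^{(t)},\qquad\sum_{t\le T}\overline{\mathbb E}\|\epsilon^{(t)}\|^2=\widetilde O(1).$$

The coordinates of $\zeta^{(t)}$ are conditionally independent and centered. Therefore, for each $k\ge0$,
$$\sum_{t\le T}\mathbb E_\theta(A^{k+1}\zeta^{(t)})_i^2=\sum_j(A^{k+1})_{ij}^2\,\mathbb E_\theta U_{j,T}\le\alpha_i^2\|A\|^{2k}\max_j\mathbb E_\theta U_{j,T}.$$

Unroll the recursion for $d^{(t)}$ and apply Minkowski's inequality in (10), using (8) and (9). Let $T\to\infty$ and then $r\to0$. With all quantities now evaluated at $\theta_0$,
$$\sqrt{\omega_i\mathcal R_i}\ \le\ \sqrt{\sqrt2\,\omega_i}+\frac{2\alpha_i}{1-L}\sqrt{\chi\omega_i/\sqrt2}.$$
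Squaring proves (ii). $\square$

## C Proof of Theorem 4.3

Here $C$ may depend on the policy but not on $r$ or $T$. The notation $o(\cdot)$ refers to $T\to\infty$ with $r$ fixed. Steps 1 and 2 apply to every regular policy and every nonempty $S$.

**Step 1: Reduction to squared error.** Let $B_S$ consist of the rows of $B$ indexed by $S$. Define
$$w^{(t)}=B_Sp^{(t)},\qquad w^\star=B_Sp^\star(\theta),\qquad Q(T)=\sum_{t\le T}\overline{\mathbb E}\|w^{(t)}-w^\star\|^2 .$$
By strong concavity and contraction, the total one-round regret of all sellers is at least $c\|p^{(t)}-p^\star(\theta)\|^2$. All $\mathcal R_j$ are finite, so for small $r$ and large $T$,
$$\sum_{t\le T}\overline{\mathbb E}\|p^{(t)}-p^\star(\theta)\|^2\le C\sqrt T.$$

Suppose $\|p^{(t)}-p^\star(\theta)\|\le r$. Then $\mu_i'(\langle\theta_i,p^{(t)}\rangle)=\nu_i(1+O(r))$. Moreover, for $i\in S$, seller $i$'s one-round regret divided by $\sigma_i$ is
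$$(w_i^{(t)}-w_i^\star)^2+O(r)\,\|p^{(t)}-p^\star(\theta)\|^2. \tag{11}$$
With affine links, both statements hold at every price, since revenue is quadratic and $\Gamma$ is affine in $p$. Otherwise the expected number of remaining rounds is $o(\sqrt T)$. In either case, $q_r:=\limsup_TQ(T)/\sqrt T$ satisfies
$$\limsup_{r\to0}q_r\le\sum_{i\in S}\mathcal R_i. \tag{12}$$

**Step 2: A van Trees inequality with data-dependent directions.** Put
$$\widehat w_T=\overline{\mathbb E}[w^\star\mid\mathcal F_T],\qquad m(T)=\overline{\mathbb E}\|\widehat w_T-w^\star\|^2.$$
For $t\le T$, orthogonality gives
$$\overline{\mathbb E}\|w^{(t)}-w^\star\|^2=\overline{\mathbb E}\|w^{(t)}-\widehat w_T\|^2+m(T). \tag{13}$$

**Lemma C.1.** *Let $P$ be an $\mathcal F_T$-measurable orthogonal projector on $\mathbb R^S$ with $P\widehat w_T=0$. For every fixed orthogonal matrix $\Omega$,*
$$m(T)\Big[(1+Cr)\sum_{t\le T}\overline{\mathbb E}\|Pw^{(t)}\|^2+o(\sqrt T)\Big]\ge\frac14\Big(\overline{\mathbb E}\operatorname{tr}(\Omega^\top PG_S)-Cr\Big)_+^2 .$$

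*Proof.* For $i\in S$, let $\partial_i$ denote differentiation in the block $\theta_i$ along
$$u_i=\nu_i^{-1/2}B_S^\top P\Omega e_i.$$
Conditionally on $\mathcal F_T$, this is a fixed bounded direction.

The posterior density $\rho$ is proportional to $\varphi_r$ times the demand likelihoods. It is $C^2$ with compact support. Integration by parts gives
$$\int(\partial_iw_i^\star)\rho=-\int(w_i^\star-\widehat w_{T,i})(\partial_i\log\rho)\rho,\qquad\int(\partial_i\log\rho)^2\rho=-\int(\partial_i^2\log\rho)\rho .$$
Moreover,
$$-\partial_i^2\log\rho=\sum_{t\le T}\frac{\mu_i'(\langle\theta_i,p^{(t)}\rangle)}{\nu_i}\,(\Omega^\top Pw^{(t)})_i^2-\partial_i^2\log\varphi_r .$$
The last term has expectation bounded independently of $T$, because $\int\|\nabla^2\log\varphi_r\|\varphi_r<\infty$. Take expectations, sum over $i\in S$ and apply Cauchy–Schwarz. By Step 1, the left side of the lemma is at least $\big(\sum_{i\in S}\overline{\mathbb E}\,\partial_iw_i^\star\big)^2$.

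Differentiating $p^\star=\Gamma(p^\star;\theta)$ and using (1) gives
$$\nabla_{\theta_i}w_i^\star=\omega_i^{-1/2}\big(a_ie_i+a_i'\,p^\star(\theta_0)\big)+O(r),$$
where $a_i'$ is the equilibrium value of $a'$. Since $\widehat w_T=B_Sp^\star(\theta_0)+O(r)$ and $P\widehat w_T=0$, we have $\langle u_i,p^\star(\theta_0)\rangle=O(r)$. Finally, $B_Se_i=\omega_i^{-1/2}G_Se_i$ and $a_i=\omega_i\sqrt{\nu_i}/2$. Thus
$$\partial_iw_i^\star=\tfrac12(\Omega^\top PG_S)_{ii}+O(r).\qquad\square$$

**Step 3: Removing the free information.** Set
$$\varepsilon=\sqrt{\frac{\log n}{n}},\qquad K=\Big\lceil\frac1\varepsilon\log\frac1\varepsilon\Big\rceil,\qquad t_0=0,\qquad t_k=\lceil e^{2\varepsilon k}\rceil\quad(k\ge1).$$
Then $K\le1+n\varepsilon/2\le3n\varepsilon/2$.

The policy is horizon-free, so the same price process serves every horizon $t_k$. Applying (13) on each block gives
$$Q(t_k)=X_k+\sum_{l\le k}(t_l-t_{l-1})\,m(t_l),\qquad X_k=\sum_{l\le k}\ \sum_{t_{l-1}<t\le t_l}\overline{\mathbb E}\|w^{(t)}-\widehat w_{t_l}\|^2. \tag{14}$$
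Let $x=\limsup_kX_k/\sqrt{t_k}$, so that $x\le q_r$.

At time $t_k$, let $P$ project onto the orthogonal complement of the $K$ vectors $\widehat w_{t_l}$ with $k-K<l\le k$. On each of these last $K$ blocks, $\|Pw^{(t)}\|\le\|w^{(t)}-\widehat w_{t_l}\|$. For earlier rounds, use $\|Pw^{(t)}\|\le\|w^{(t)}-\widehat w_{t_k}\|$ and (13). Together these give
$$\sum_{t\le t_k}\overline{\mathbb E}\|Pw^{(t)}\|^2\le X_k+Q(t_{k-K})\le\big(x+\varepsilon q_r+o(1)\big)\sqrt{t_k}.$$

Choose $\Omega$ with $\operatorname{tr}(\Omega^\top G_S)=\|G_S\|_*$. Since $I-P$ has rank at most $K$,
$$\operatorname{tr}(\Omega^\top PG_S)\ge\|G_S\|_*-2\sqrt\chi K\ge\|G_S\|_*(1-3\sqrt\chi\,\varepsilon)=:\gamma .$$
We may assume $\gamma>0$, since otherwise the theorem is trivial. Lemma C.1 yields
$$\liminf_k\sqrt{t_k}\,m(t_k)\ge\frac{\gamma_r^2}{4(x+\varepsilon q_r)},\qquad\text{where }\gamma_r\to\gamma\text{ as }r\to0 .$$

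**Step 4: Balancing the two costs.** We have
$$\sum_{l\le k}\frac{t_l-t_{l-1}}{\sqrt{t_l}}\sim(1+e^{-\varepsilon})\sqrt{t_k}\ge2e^{-\varepsilon}\sqrt{t_k}.$$
Take (14) along a subsequence that attains $x$. This gives
$$q_r\ge x+\frac{e^{-\varepsilon}\gamma_r^2}{2(x+\varepsilon q_r)} .$$
Add $\varepsilon q_r$ to both sides and apply the arithmetic–geometric mean inequality:
$$(1+\varepsilon)q_r\ge\sqrt2\,e^{-\varepsilon/2}\gamma_r.$$
Let $r\to0$ and use (12). Since $e^{-\varepsilon/2}/(1+\varepsilon)\ge1-3\varepsilon/2$ and $\chi\ge1$,
$$\sum_{i\in S}\mathcal R_i\ge\sqrt2\,\|G_S\|_*(1-5\sqrt\chi\,\varepsilon).\qquad\square$$

## D Proof of Theorem 4.4

**Lower bound.** Take $S=[N]$ and let $P$ project onto $\widehat w_T^\perp$. Since $Bp^\star\ne0$, we have $P=P_0+O(r)$. Choose $\Omega$ with $\operatorname{tr}(\Omega^\top P_0G)=\|P_0G\|_*$.

Let $X=\sum_{t\le T}\overline{\mathbb E}\|w^{(t)}-\widehat w_T\|^2$. Equation (13) and Lemma C.1 give
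$$Q(T)=X+Tm(T),\qquad m(T)\big[(1+Cr)X+o(\sqrt T)\big]\ge\tfrac14(\|P_0G\|_*-Cr)_+^2 .$$
The arithmetic–geometric mean inequality and (12) now give $\sum_i\mathcal R_i\ge\|P_0G\|_*$.

**Upper bound.** Fix $\varepsilon>0$, on which the constants below may depend. Put
$$J=\tfrac12(P_0GG^\top P_0)^{1/2}+\varepsilon I,\qquad\tau=\lceil T^{3/4}\rceil.$$
Use the following policy.

1. Run Algorithm 1 for $\tau$ rounds.
2. For $\tau$ further rounds, post $p^{(\tau)}+(\sqrt T/\tau)^{1/2}B^{-1}J^{1/2}\xi^{(t)}$, clipped to $\mathcal P$. The $\xi^{(t)}$ are independent uniform sign vectors.
3. Each seller computes its maximum likelihood estimate $\widehat\theta_i\in\Theta_i$ from the second phase. Thereafter $p^{(t)}=\Gamma(p^{(t-1)};\widehat\theta)$.

The bounds below hold outside an event of probability $O(\tau^{-2})$, which contributes $o(1)$ to the regret. By *cost* we mean the sum over sellers of regret divided by $\sigma_i$.

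*First two phases.* By Appendix B, the first phase costs $\widetilde O(T^{3/8})$ and ends with $\|p^{(\tau)}-p^\star(\theta)\|=\widetilde O(T^{-3/16})$. The perturbations have size $O(T^{-1/8})$, so clipping is inactive for large $T$. By (11), the second phase costs
$$(\operatorname{tr}J+O(r)+o(1))\sqrt T.$$

*Estimation.* Let $W=I+\sum p^{(t)}p^{(t)\top}$, summed over the second phase, and let $w=Bp^{(\tau)}$. The argument for (4), with relative error $\tau^{-1/4}$, gives
$$W\succeq(1-o(1))\,B^{-1}(\tau ww^\top+\sqrt TJ)B^{-\top}. \tag{15}$$
By the argument for (3), $\|\widehat\theta_i-\theta_i\|_W^2\le C\ell$. Thus $\widehat\theta_i$ is interior, and
$$\|\widehat\theta_i-\theta_i\|=\widetilde O(T^{-1/4}),\qquad\langle p^\star(\theta),\widehat\theta_i-\theta_i\rangle=\widetilde O(T^{-3/8}).$$

Between $\theta_i$ and $\widehat\theta_i$, the negative Hessian of the log-likelihood equals $\nu_i(\theta)W$ up to relative error $\widetilde O(T^{-1/8})$. Let $Z_i$ be the score at $\theta_i$. The likelihood equation gives
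$$\widehat\theta_{ii}-\theta_{ii}=\nu_i(\theta)^{-1}e_i^\top W^{-1}Z_i+\widetilde O(T^{-3/8}).$$
Given the first phase and the signs, the leading term is centered, with variance at most $(1+o(1))(W^{-1})_{ii}/\nu_i(\theta)$.

*Third phase.* Since $\widehat\theta\in\mathcal K$, prices converge geometrically to $p^\star(\widehat\theta)$, and the transient costs $O(1)$. At the limit, (1) shows that seller $i$'s price differs from its true best response by
$$a_i(\theta)(\widehat\theta_{ii}-\theta_{ii})+\widetilde O(T^{-3/8}).$$
Up to a factor $1+O(r)+o(1)$ and an additive $o(\sqrt T)$, this phase therefore costs at most the expectation of $\frac T4\sum_i\omega_i(W^{-1})_{ii}$. By (15), that quantity is at most
$$(1+o(1))\frac{\sqrt T}4\operatorname{tr}\Big[G^\top\Big(\frac{\tau}{\sqrt T}ww^\top+J\Big)^{-1}G\Big].$$

As $T\to\infty$ and then $r\to0$, the vector $w$ tends to $Bp^\star(\theta_0)$, an eigenvector of $J$. By the Sherman–Morrison formula, the inverse above tends to $P_0J^{-1}P_0$. Hence
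$$\sum_i\mathcal R_i\le\operatorname{tr}J+\tfrac14\operatorname{tr}(G^\top P_0J^{-1}P_0G)\le\|P_0G\|_*+N\varepsilon .$$
The price bounds above show that the policy is convergent. Since $\varepsilon$ was arbitrary, the theorem follows. $\square$

## E Proof of Proposition 4.7

Take $N=2$, $\mathcal P_i=[4,5]$, $\mu_i(u)=8+u$, and independent standard Gaussian noise. Let each $\Theta_i$ be a small box around the own-price coefficient $-1$ and the cross-price coefficient $1/5$. All best responses then lie in $(4.3,4.6)$, and both sets of assumptions hold. The two sellers may have different parameters.

Start at $p^{(0)}=(4,4)$ and use the penalty $\lambda=50$, which is admissible in [4]. If the rival's last price was $q$, PML-GLUCB maximizes
$$\widehat{\operatorname{rev}}_i(p\mid q)+\rho_i\,p\,\|(p,q)\|_{V^{-1}}.$$
Here $V$ is $50I$ plus the Gram matrix of past prices, and $\rho_i\ge\sqrt{\log T}$. The parameter estimates are bounded, so the estimated revenue is $C$-Lipschitz in $p$ whatever the data.

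We show by induction that every price vector is $(4,4)$ or $(5,5)$. If this has held so far, then $V=50I+k\mathbf 1\mathbf 1^\top$ for an integer $k\ge0$. With $\varepsilon=25/(25+k)$, each seller's bonus is $\rho_i\sqrt{F(p)}/10$, where
$$F(p)=p^2\big[(p-q)^2+\varepsilon(p+q)^2\big].$$

The function $F$ is convex on $[4,5]$. Indeed, $p^2(p+q)^2$ is convex, and the second derivative of $p^2(p-q)^2$ is $12p^2-12pq+2q^2$, which is positive for $p/q\ge4/5$. Moreover,
$$F(5)-F(4)=\begin{cases}25+1001\varepsilon,&q=4,\\[2pt]1204\varepsilon-16,&q=5.\end{cases}$$
The second expression vanishes only at $k=1856.25$ and tends to $-16$ as $k\to\infty$. Hence $|F(5)-F(4)|\ge c$ uniformly over integers $k\ge0$.

Let $\bar p$ be the endpoint with the larger value of $F$. Convexity and boundedness give
$$\sqrt{F(\bar p)}-\sqrt{F(p)}\ge c|p-\bar p|\qquad\text{on }[4,5].$$
For large $T$, this slope multiplied by $\rho_i/10$ exceeds the Lipschitz constant of the estimated revenue. Both sellers therefore post $\bar p$, which completes the induction.

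Every posted price is at least $0.3$ from the true best response, so each seller loses a fixed positive amount in every round. $\square$
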